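# How far the decoupled random dual goes – restricted edges and a sharper Gordon bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Stojnic [1] bounds the largest singular value of a Kronecker–Gaussian matrix from below by comparing a bilinear Gaussian form with two decoupled quadratic forms. The comparison remains valid when the input is restricted to an arbitrary set. We determine how much it can then lose in the scalar case, and we prove a counterpart for the smallest singular value.

Let $G$ be an $m\times n$ standard Gaussian matrix, $S$ a compact set of unit vectors, and $\omega$ half the expected maximum of a GOE quadratic form over $S$. The first two results hold up to an error $\varepsilon\omega+C_\varepsilon$, uniformly in $m,n,S$. (i) We prove $\mathbb E\min_{x\in S}\|Gx\|\ge\sqrt m-\omega$. This sharpens Gordon's escape through a mesh theorem, since $\omega$ never exceeds the Gaussian width and can be asymptotically $\sqrt2$ times smaller. (ii) The expected minimum and maximum of $\|Gx\|$ over $S$ each lie between two explicit functions of $\omega$ and $m$. Subspaces asymptotically attain the lower bounds and orthonormal systems the upper bounds. (iii) For fixed matrix coefficients and proportional dimensions, we prove asymptotic lower bounds at both restricted edges of the centered Kronecker form. Their input term dominates the one in [1] and can exceed it by a factor arbitrarily close to $\sqrt2$.

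**Index Terms: Random duality theory (RDT); Restricted singular values; Gordon's theorem; Ultrametricity.**

## 1 Introduction

Lehner's formula [4] and strong asymptotic freeness [5, 6] determine the limiting spectral edges of Kronecker–Gaussian matrices. Several recent papers approach these edges through Gaussian comparison [1, 2, 7]. For asymmetric matrices, the main step in [1] replaces a bilinear form by two independent quadratic forms, one in the input and one in the output. We call the result the *decoupled random dual*.

Unlike a spectral argument, this step does not need the input to range over a whole sphere. That raises two questions. How far below the truth can the decoupled dual be on a general set? Does it also control the smallest restricted singular value?

The second question is a min–max problem, and the covariance inequality behind the decoupling has the wrong sign for Gordon's min–max theorem. The answer is nevertheless positive in the scalar case. With matrix coefficients it becomes positive after the dual is modified. We answer the first question in the scalar case, where the worst sets turn out to be orthonormal systems.

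## 2 Preliminaries and contextualization

### 2.1 Mathematical setup

Write $\mathrm{St}(n,k)=\{X\in\mathbb R^{n\times k}:X^TX=I\}$. The letters $G,G_i,g$ denote independent matrices and vectors with independent standard normal entries. A bar denotes a GOE matrix $\bar G=(G'+G'^T)/\sqrt2$, where $G'$ is a fresh square Gaussian matrix. All index sets are nonempty and compact.

The centered asymmetric model of [1] is

$$H=\frac1{\sqrt n}\sum_{i=1}^lA_i\otimes G_i,\qquad A_i\in\mathbb R^{k_1\times k_2},\quad G_i\in\mathbb R^{m\times n}.\tag{1}$$

Write unit vectors as $\mathbf x=\mathrm{vec}(XR_X)$ and $\mathbf y=\mathrm{vec}(YR_Y)$, with $X\in\mathrm{St}(n,k_2)$, $Y\in\mathrm{St}(m,k_1)$ and $\|R_X\|_F=\|R_Y\|_F=1$. With $F_i=R_XA_i^TR_Y^T$ we have $\sqrt n\,\mathbf y^TH\mathbf x=\sum_i\operatorname{tr}(Y^TG_iXF_i)$. Put

$$\xi(X)=\max_{Y\in\mathrm{St}(m,k_1)}\sum_i\operatorname{tr}(Y^TG_iXF_i),\qquad\Gamma=\Big(\sum_iF_i^TF_i\Big)^{1/2}.\tag{2}$$

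Theorems 4 and 5 of [1] concern the full Stiefel manifold, but the comparison behind them applies to every $\mathcal X\subset\mathrm{St}(n,k_2)$. For fixed $F_i$ and $m/n\to\alpha\in(0,\infty)$ it gives

$$\mathbb E\max_{\mathcal X}\xi\ge\sqrt m\operatorname{tr}\Gamma+\tilde\omega_F(\mathcal X)-o(\sqrt n),\qquad\tilde\omega_F(\mathcal X)=\frac12\mathbb E\max_{X\in\mathcal X}\sum_i\operatorname{tr}\big(X^T\bar G_iX(F_iF_i^T)^{1/2}\big).\tag{3}$$

In the *scalar scenario*, $k_1=k_2=l=1$ and $F_1=1$, so that $\xi(x)=\|Gx\|$. For a set $S$ of unit vectors, let $s_-(m,S)$ and $s_+(m,S)$ be the expected minimum and maximum of $\|Gx\|$ over $S$. Both extrema are 1-Lipschitz in $G$, so their variances are at most one. Define

$$Z(x)=\tfrac12x^T\bar Gx,\qquad\omega(S)=\mathbb E\max_{x\in S}Z(x),\qquad w(S)=\mathbb E\max_{x\in S}g^Tx.\tag{4}$$

We call $\omega$ the *quadratic width*; it is the scalar case of $\tilde\omega_F$. Gordon's theorem [9] uses the Gaussian width $w$:

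$$\sqrt m-1-w(S)\le s_-(m,S)\le s_+(m,S)\le\sqrt m+w(S).\tag{5}$$

The two widths satisfy, with an absolute constant $C$,

$$\omega(S)\le w(S)\le C(\omega(S)+1).\tag{6}$$

Indeed, with $q=x^Tx'$ we have $\mathbb E(Z(x)-Z(x'))^2=1-q^2\le2(1-q)$, so Sudakov–Fernique gives the first inequality. For the second, note that $1-q^2\ge\frac12\min_\pm\|x\pm x'\|^2$. Apply the majorizing measure theorem [23] to $Z$, replace each approximating set $T_j$ by $T_j\cup(-T_j)$, and shift the index by one.

### 2.2 Relevant prior work

*Unrestricted edges:* Besides [1, 2, 4–7], we mention the formulas of Parmaksiz and van Handel [8] for extreme singular values of free operators. Tropp [14, 15] compares extreme eigenvalues of sums of independent matrices with those of Gaussian matrices. These results concern the whole sphere.

*Comparison with linear processes:* The standard bound for general sets is (5). Its lower half is essentially tight for spherically convex sets [10], and [11] gives a subgaussian version up to constants. An asymptotic Gordon inequality for matrix variables, which also uses overlap synchronization, appears in [12]; see [13] for convex problems. Gordon-type auxiliary processes are linear, and in our setting they produce $w$ or its matrix version $w_F$ of Section 4.

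*Comparison with quadratic processes:* The scalar case of (3) goes back to Stojnic [3, Lemma 4], who used it on the discrete cube. That paper bounds the minimum by Gordon's theorem, and it anticipates that the quadratic bound for the maximum becomes accurate as $\alpha\to\infty$.

*Exact formulas:* Variational formulas are now available for Hopfield models [16, 17] and for non-convex vector spin glasses [18]. They concern particular spin spaces, whereas we seek explicit inequalities valid for every set. We take the Ghirlanda–Guerra perturbation, ultrametricity and synchronization from Panchenko's work [19–22].

### 2.3 Our contributions

- **A sharper Gordon bound.** In the lower half of (5), $w$ may be replaced by $(1+\varepsilon)\omega+C_\varepsilon$, for all $m,n,S$ (Theorem 1). The constant $C_\varepsilon$ is not explicit.
- **The largest possible loss of the scalar decoupled dual.** With the same error, we find the best upper bounds on $s_+$ and $s_-$ in terms of $\omega$ and $m$ (Theorem 1 and Section 3.1).
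- **Both edges in the Kronecker scenario.** For fixed coefficients and $m/n\to\alpha$, we prove asymptotic lower bounds $\sqrt m\operatorname{tr}\Gamma\pm\omega_F$ for the maximum and minimum of $\xi$, where $\tilde\omega_F\le\omega_F\le w_F$ (Theorem 3). The bound for the minimum is false in general with $\tilde\omega_F$ in place of $\omega_F$.

## 3 Scalar scenario

For $c\ge0$, let $u_-(c)\le1\le u_+(c)$ be the positive roots of

$$\mathcal I(u)=c^2,\qquad\mathcal I(u)=\tfrac12(u^2-1)-\log u.$$

Elementary calculus gives $u_\pm(c)\ge1\pm c$ and $u_+(c)\ge\sqrt2c$. Moreover, $u_\pm(c)=1\pm c+O(c^2)$ as $c\to0$, and $u_+(c)/c\to\sqrt2$ as $c\to\infty$.

**Theorem 1.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that the following holds for all $m,n$ and all compact sets $S$ of unit vectors in $\mathbb R^n$. With $\omega=\omega(S)$ and $\delta=\varepsilon\omega+C_\varepsilon$,*

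$$(\sqrt m-\omega)_+-\delta\le s_-(m,S)\le\sqrt m\,u_-(\omega/\sqrt m)+\delta,\tag{7}$$

$$\sqrt m+\omega-\delta\le s_+(m,S)\le\sqrt m\,u_+(\omega/\sqrt m)+\delta.\tag{8}$$

The lower bound in (8) is the decoupled dual of [1, 3]. Our argument gives all four bounds together. Informally, we study the quadratic width of the random level set $\{x\in S:\|Gx\|^2\approx em\}$ as a function of $e$. Its square satisfies two differential inequalities, which we integrate from $e=1$ to either end of the range. The proof occupies Sections 3.2–3.4.

### 3.1 Extremal sets

Fix $c>0$ and let $m\to\infty$.

If $S$ is the unit sphere of a subspace of dimension $\lfloor c^2m\rfloor$, the classical GOE and Wishart edge limits give

$$\omega/\sqrt m\to c,\qquad s_-/\sqrt m\to(1-c)_+,\qquad s_+/\sqrt m\to1+c.$$

If $S$ consists of $\lfloor\exp(c^2m)\rfloor$ orthonormal vectors, the values $Z(x)$ are independent $N(0,\frac12)$ variables, so again $\omega/\sqrt m\to c$. The variables $\|Gx\|/\sqrt m$ are also independent, and by Cramér's theorem their large deviation rate is $\mathcal I$. Hence $s_\pm/\sqrt m\to u_\pm(c)$.

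Thus none of the four bounds can be improved at leading order, for any $c$. Table 1 shows the resulting ranges.

**Table 1.** Asymptotically sharp bounds, rounded to two decimals.

| $\omega/\sqrt m$ | $0.25$ | $0.5$ | $1$ | $2$ |
|---|---|---|---|---|
| $s_-/\sqrt m$ | $[0.75,\,0.76]$ | $[0.50,\,0.55]$ | $[0,\,0.23]$ | $[0,\,0.01]$ |
| $s_+/\sqrt m$ | $[1.25,\,1.26]$ | $[1.50,\,1.54]$ | $[2,\,2.12]$ | $[3,\,3.38]$ |

### 3.2 Determining the overlap structure

We allow $k$ columns in this subsection, because Section 4 needs them. Fix $k$, let $m\to\infty$ with $N=O(m)$, and let $\mathcal W\subset\mathrm{St}(N,k)$ be finite. For a symmetric $k\times k$ matrix $B$, put $Z_B(W)=\frac12\operatorname{tr}(BW^T\bar GW)$. We consider Hamiltonians

$$\mathcal H(W)=-\frac12\sum_{i\le m}t_i\,g_i^TW\Theta W^Tg_i+b\sqrt m\,Z_B(W).\tag{9}$$

Here $g_i^T$ are the rows of $G\in\mathbb R^{m\times N}$, the symmetric matrices $\Theta,B$ are fixed, $t_i\in[0,1]$, and $b$ is bounded. For configurations $W^1,W^2,\dots$, write

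$$Q_{\ell\ell'}=(W^\ell)^TW^{\ell'},\qquad q_{\ell\ell'}=k^{-1}\operatorname{tr}Q_{\ell\ell'}.$$

The covariance of $Z_B$ is $\frac12\operatorname{tr}(BQ_{12}BQ_{12}^T)$.

Enumerate as $\psi_j$ the functions $Q\mapsto\langle T,Q^{\otimes d}T\rangle$, where $d\ge1$ and $T$ runs over a countable dense set of unit vectors in $(\mathbb R^k)^{\otimes d}$. By polarization, these functions and the constants span a dense subspace of the continuous transposition-invariant functions on $\{\|Q\|\le1\}$. Let $h_j$ be independent centered Gaussian processes with covariances $\psi_j(Q_{12})$, obtained by pairing $W^{\otimes d}T$ with Gaussian tensors. Add to (9) the perturbation

$$m^{1/3}\sum_j2^{-j}v_jh_j(W).$$

Let $\mathcal Z$ be the resulting partition function and $\langle\cdot\rangle$ the Gibbs average over independent replicas $W^\ell$. The symbol $\mathbb E$ averages over the Gaussians, and $\mathbb E_v$ over independent uniform $v_j\in[1,2]$. Set

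$$\mathrm{err}(v)=\sum_j2^{-j}\min\Big(1,\ m^{-1/3}\,\mathbb E\big\langle|h_j-\mathbb E\langle h_j\rangle|\big\rangle\Big).$$

The next lemma is the usual perturbation argument; see [19, Chapter 3].

**Lemma 1.** *The following hold uniformly in $\mathcal W$, $(t_i)$ and bounded $b$.*

1. *The perturbation changes $\mathbb E\log\mathcal Z$ by $O(m^{2/3})$.*
2. *$\mathbb E_v\,\mathrm{err}(v)\to0$.*
3. *Suppose that the values of $\mathbb E\log\mathcal Z$ for two such systems differ by $O(1)$, uniformly in $v\in[0,3]^{\mathbb N}$. Then, for each $j$, the difference of their values of $\mathbb E\langle\psi_j(Q_{12})\rangle$ tends to zero in $L^1(\mathbb E_v)$.*

*Proof.* Part 1 follows from Jensen's inequality. Fix $j$, and regard $\varphi=\log\mathcal Z$ and $\phi=\mathbb E\varphi$ as convex functions of $v_j\in[0,3]$. Gaussian integration by parts gives

$$\phi'=4^{-j}m^{2/3}v_j\big(1-\mathbb E\langle\psi_j(Q_{12})\rangle\big).\tag{10}$$

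Integrating $\phi''$ therefore yields $\int_1^2\mathbb E\langle(h_j-\langle h_j\rangle)^2\rangle\,dv_j=O(1)$.

Since $\mathbb E\|G\|^2=O(m)$, the Gaussian Poincaré inequality gives $\mathbb E|\varphi-\phi|=O(\sqrt m)$. For a possibly random differentiable convex function $f$ and $0<\eta<1$, comparison with difference quotients gives

$$\int_1^2\mathbb E|f'-\phi'|\,dv_j\le C\eta m^{2/3}+3\eta^{-1}\sup_{[0,3]}\mathbb E|f-\phi|.$$

Take $\eta=m^{-1/12}$. The choice $f=\varphi$ proves part 2, because $\varphi'=2^{-j}m^{1/3}\langle h_j\rangle$. Taking for $f$ the mean free energy of the second system and using (10) proves part 3. ∎

Let $G_0$ consist of $r\ge1$ rows of $G$, and put $P_{\ell\ell'}=r^{-1}(G_0W^\ell)^TG_0W^{\ell'}$. Suppose that $\mathbb E\langle\|P_{11}\|^2\rangle$ stays bounded, and choose $v=v(m)$ with $\mathrm{err}(v)\to0$. A *limit array* is a subsequential limit in law of $(Q_{\ell\ell'},P_{\ell\ell'})$ under $\mathbb E\langle\cdot\rangle$.

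Integrating $\mathbb E\langle f\,h_j(W^1)\rangle$ by parts shows that every limit array satisfies the Ghirlanda–Guerra identities

$$\mathbb Ef\psi(Q_{1,\nu+1})=\frac1\nu\mathbb Ef\,\mathbb E\psi(Q_{12})+\frac1\nu\sum_{\ell=2}^\nu\mathbb Ef\psi(Q_{1\ell}).\tag{11}$$

Here $f$ is a function of $(Q_{\ell\ell'},P_{\ell\ell'})_{\ell,\ell'\le\nu}$. It may depend on $P$ because $G$ is independent of the $h_j$. The identities are first obtained for bounded continuous $f$ and $\psi=\psi_j$. They extend to integrable $f$ and bounded measurable transposition-invariant $\psi$.

**Theorem 2** (Panchenko [20], [21, Theorem 3], [22, Section 5]). *If a limit of overlap arrays satisfies (11), then almost surely $q_{12}\ge\min(q_{13},q_{23})$ and $Q_{12}=\Lambda(q_{12})$. Here $\Lambda$ is a deterministic, Lipschitz, nondecreasing path of symmetric positive semidefinite matrices.*

In particular, the law $\zeta$ of $q_{12}$ is supported in $[0,1]$. On its support, $\operatorname{tr}\Lambda(a)=ka$ and $\Lambda(a)\preceq I$. We set $\Lambda(0)=0$ and $\Lambda(1)=I$, and interpolate linearly off the support. Define

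$$D(a)=I-\int\Lambda(a\vee s)\,\zeta(ds)\succeq0,\qquad z(a)=\zeta([0,a]).\tag{12}$$

Then $D(1)=0$ and $D'=-z\Lambda'$ almost everywhere. For symmetric $B$,

$$\int_0^1\operatorname{tr}(BDB\Lambda')\,da=\tfrac12\big(\operatorname{tr}B^2-\mathbb E\operatorname{tr}(BQ_{12}BQ_{12})\big).\tag{13}$$

For fixed $\Lambda$, both sides of (13) are affine in $\zeta$, and for $\zeta=\delta_s$ the identity follows by splitting the integral at $s$.

The next lemma expresses the energy through $D$. The expression is of Crisanti–Sommers type [24]. We derive it from three replicas, which also covers negative $\Theta$.

**Lemma 2.** *Suppose that the rows of $G_0$ enter the Hamiltonian through $-\frac12\operatorname{tr}(\Theta W^TG_0^TG_0W)$, and that either $\Theta\succeq0$ or $k=1$. For every limit array, $J=I+D\Theta$ is invertible on $[0,1]$, it is positive if $k=1$, and*

$$E:=\mathbb EP_{11}=\int_0^1J^{-1}\Lambda'J^{-T}\,da.\tag{14}$$

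*Proof.* Integrate by parts in the first factor $G_0$ of $P_{11}$ and of $P_{12}$, and pass to the limit by uniform integrability. For continuous $f$ this gives

$$E=I-\Theta E+\mathbb E\,Q_{12}\Theta P_{21},\tag{15}$$

$$\mathbb Ef(q_{12})P_{12}=\mathbb Ef(q_{12})\big[Q_{12}-\Theta P_{12}-Q_{12}\Theta P_{22}+2Q_{13}\Theta P_{32}\big].\tag{16}$$

Put $p(s)=\mathbb E[P_{12}\mid q_{12}=s]$. By (11) with $\nu=1$, the variables $P_{22}$ and $q_{12}$ are independent. By (11) with $\nu=2$, conditionally on $P_{32}$ and $q_{23}=s$, each of $q_{12}$ and $q_{13}$ has law $\frac12(\zeta+\delta_s)$.

On $\{q_{23}=s\}$, ultrametricity gives

$$f(q_{12})\Lambda(q_{13})=f(q_{12})\Lambda(q_{12}\wedge s)+f(s)\big(\Lambda(q_{13}\vee s)-\Lambda(s)\big),$$

as one checks separately for $q_{12}<s$, $q_{12}=s$ and $q_{12}>s$. Hence

$$2\,\mathbb E\big[f(q_{12})Q_{13}\mid q_{23}=s,P_{32}\big]=\int f(a)\Lambda(a\wedge s)\,\zeta(da)+f(s)(I-D(s)).$$

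Substituting into (16), we obtain for $\zeta$-almost every $a$

$$J(a)p(a)=\Psi(a):=\Lambda(a)(I-\Theta E)+\int\Lambda(a\wedge s)\Theta p(s)\,\zeta(ds).\tag{17}$$

The function $\Psi$ is Lipschitz on $[0,1]$, with $\Psi(0)=0$ and, by (15), $\Psi(1)=E$. Its derivative is

$$\Psi'(a)=\Lambda'(a)\Big(I-\Theta E+\Theta\int_{s>a}p(s)\,\zeta(ds)\Big).$$

Since $J(1)=I$, there is a largest interval $(a_0,1]\subset(0,1]$ on which $J$ is invertible. On it define

$$\tilde p=J^{-1}\Psi,\qquad K(a)=I-\Theta E+\Theta\int\tilde p(a\vee s)\,\zeta(ds).$$

Both functions are locally Lipschitz, and $\tilde p=p$ holds $\zeta$-almost everywhere on this interval. From $J'=-z\Lambda'\Theta$ we get

$$\tilde p'=J^{-1}\Lambda'K,\qquad K'=z\Theta J^{-1}\Lambda'K.$$

Because $J^T\Theta=\Theta J$, it follows that $(J^TK)'=0$. As $K(1)=I$, we have $K=J^{-T}$.

If $\Theta\succeq0$, then $J$ is invertible on all of $[0,1]$. Suppose instead that $k=1$ and $\Theta<0$. Then $\Lambda(a)=a$ and $\int|p|\,d\zeta\le\mathbb E|P_{12}|\le E$, so $\Psi'\ge1$. Thus $\tilde p\ge0$ and $1/J=K\le1+|\Theta|E$ on $(a_0,1]$. By continuity $J(a_0)>0$, which forces $a_0=0$.

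In both cases $\tilde p(0)=0$ and $\tilde p(1)=E$. Integrating $\tilde p'$ proves (14). ∎

**Corollary 1.** *Let $k=1$ and $\Theta=\theta\in\mathbb R$. Put $e=\mathbb EP_{11}$ and $\bar D=\int_0^1D=\frac12(1-\mathbb Eq_{12}^2)$. Then $e>0$ and*

$$e^{-1/2}-1\le\theta\bar D\le\tfrac12(e^{-1}-1).\tag{18}$$

*Proof.* The function $f(y)=(1+\theta y)^{-2}$ is convex where $1+\theta y>0$, and $e=\int_0^1f(D)$ by Lemma 2. Jensen's inequality gives the left bound.

The right bound is trivial if $1+2\theta\bar D\le0$. Otherwise it is an instance of Favard's inequality, whose proof we recall. Let $D_0(a)=2\bar D(1-a)$. Since $D$ is concave and $D(1)=0$, the ratio $D(a)/(1-a)$ is nondecreasing. So $D_0-D$ is first nonnegative and then nonpositive, and its integral is zero. Since $f'(D(a))$ is nonincreasing in $a$,

$$\int_0^1\big(f(D_0)-f(D)\big)\ge\int_0^1f'(D)(D_0-D)\ge0.$$

Finally, $\int_0^1f(D_0)=(1+2\theta\bar D)^{-1}$. ∎

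### 3.3 Handling the proportional regime

**Proposition 1.** *Let $m\to\infty$ and $n=O(m)$. Suppose that $\omega(S)/\sqrt m\to c$ and $s_\pm(m,S)^2/m\to e_\pm$. Then*

$$(1-c)_+\le\sqrt{e_-}\le u_-(c),\qquad1+c\le\sqrt{e_+}\le u_+(c).$$

*Proof.* Replacing $S$ by an $\eta$-net changes $\omega$ and $s_\pm$ by $O(\eta\sqrt m)$. Since $u_\pm$ are continuous, we may assume that $\log|S|=O(m)$.

*Positive temperature.* The functions

$$(b,\theta)\mapsto\frac1m\mathbb E\log\sum_{x\in S}\exp\Big(b\sqrt m\,Z(x)-\frac\theta2\|Gx\|^2\Big)$$

are convex, uniformly Lipschitz, and bounded at the origin. Pass to a subsequence along which they converge to a function $\Phi$.

Fix a differentiability point of $\Phi$ with $b>0$, and choose perturbations with $\mathrm{err}(v)\to0$ at this point. The perturbed free energies also converge to $\Phi$, so their gradients at this point converge to $\nabla\Phi$. With $G_0=G$ we get $-2\partial_\theta\Phi=e$ and, by integration by parts, $\partial_b\Phi=b\bar D$. Thus (18) holds with middle term $(\theta/b)\,\partial_b\Phi$.

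*Zero temperature.* Define the convex function

$$\gamma(\tau)=\lim_{\beta\to\infty}\frac{\Phi(\beta,\beta\tau)}\beta=\lim_m\mathbb E\max_{x\in S}\Big(\frac{Z(x)}{\sqrt m}-\frac\tau2\frac{\|Gx\|^2}m\Big).$$

The limits exist and agree because $\log|S|=O(m)$. On $\{b>0\}$, the convex functions $\Phi(\beta b,\beta\theta)/\beta$ converge to $b\gamma(\theta/b)$. If $\gamma'(\tau)$ exists, their gradients at differentiability points approaching $(1,\tau)$ converge to $(\gamma-\tau\gamma',\gamma')$. Therefore $e=-2\gamma'(\tau)$ is positive and satisfies

$$e^{-1/2}-1\le\tau\Big(\gamma(\tau)+\frac{\tau e}2\Big)\le\tfrac12(e^{-1}-1).\tag{19}$$

By taking limits, (19) holds at every $\tau$ for both endpoints of the interval $-2\partial\gamma(\tau)$. Its middle term is nondecreasing in $e$ and its outer terms are decreasing. Hence it holds for every $e\in-2\partial\gamma(\tau)$. At $\tau=0$ it forces $e=1$.

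*The profile.* Since $Z$ is centered and independent of $G$,

$$0\le\gamma(\tau)+\tfrac12\tau e_-\le c\quad(\tau\ge0),\qquad0\le\gamma(\tau)+\tfrac12\tau e_+\le c\quad(\tau\le0).$$

It follows that

$$\Pi(e)=\inf_\tau\big(\gamma(\tau)+\tau e/2\big)$$

is nonnegative, concave and continuous on $[e_-,e_+]$, with $\Pi(1)=\gamma(0)=c$. For interior $e$, the infimum is attained at some $\tau$ with $e\in-2\partial\gamma(\tau)$, and $\Pi'(e)=\tau/2$ wherever the derivative exists. So (19) becomes

$$e^{-1/2}-1\le(\Pi^2)'(e)\le\tfrac12(e^{-1}-1)\quad\text{for almost every }e\in(e_-,e_+).\tag{20}$$

To find the boundary values, take $e\in-2\partial\gamma(\tau)$. As $\tau\to-\infty$ we have $e\to e_+$, and (19) gives $\Pi(e)\le1/|\tau|$. Thus $\Pi(e_+)=0$. As $\tau\to+\infty$ we have $e\to e_-$, and (19) gives $\Pi(e)\le1/(2\tau e)$. Thus $\Pi(e_-)=0$ whenever $e_->0$.

Integrating (20) over $[1,e_+]$ gives

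$$\mathcal I(\sqrt{e_+})\le c^2\le(\sqrt{e_+}-1)^2.$$

Integrating over $[e_-,1]$ gives $(1-\sqrt{e_-})^2\le c^2$, and also $c^2\le\mathcal I(\sqrt{e_-})$ if $e_->0$. These are the four claimed bounds. ∎

### 3.4 Removing the ambient dimension

We first show that the quadratic width gives the correct first-order deviation when there are many rows.

**Lemma 3.** *Let $\bar w\ge w(S)+1$ and $M\ge\bar w^2$, and put $\eta=\bar w/\sqrt M$. With an absolute constant $C$,*

$$\big|s_\pm(M,S)-\sqrt M\mp\omega(S)\big|\le C\eta^{1/3}\bar w.$$

*Proof.* We may assume that $S$ is finite. Let $G$ have $M$ rows. The tail form of the matrix deviation inequality [11] gives, for bounded $T$,

$$\mathbb E\sup_{x\in T}\big(\|Gx\|-\sqrt M\|x\|\big)^2\le C\,\mathbb E\sup_{x\in T}(g^Tx)^2.\tag{21}$$

Fix $\sigma=\pm1$ and put $V(x)=\sigma(\|Gx\|^2-M)/(2\sqrt M)$. By (21), the expected uniform distance between $V(x)$ and $\sigma(\|Gx\|-\sqrt M)$ is at most $C\eta\bar w$. It therefore suffices to compare $\mathbb E\max V$ with $\mathbb E\max Z$.

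Let $y\in\mathbb R^M$ be an independent standard Gaussian vector. Write $q=(x^1)^Tx^2$ and $p_{\ell\ell'}=(Gx^\ell)^TGx^{\ell'}/M$, and set

$$\Delta_1=\max_{x^1,x^2\in S}|p_{12}-q|,\qquad\Delta_2=\max_{x\in S}|y^TGx|/M.$$

Polarization and (21) for $S+S$ give $\mathbb E\Delta_1\le C\eta$. Conditioning on $y$ gives $\mathbb E\Delta_2\le C\eta$.

For $\beta>0$, define

$$\phi(t,s_1,s_2)=\frac1\beta\mathbb E\log\sum_{x\in S}\exp\beta\Big(\sqrt t\,V(x)+\sqrt{1-t}\,Z(x)+\sqrt{s_1}\,\frac{y^TGx}{\sqrt M}+\sqrt{s_2}\,g^Tx\Big),$$

where $s_1,s_2\in[d^2,2d^2]$ and $d=\eta^{1/3}$. Integration by parts gives

$$\partial_{s_1}\phi=\frac\beta2\mathbb E\langle p_{11}-p_{12}\rangle,\qquad\partial_{s_2}\phi=\frac\beta2\mathbb E\langle1-q\rangle,$$

$$\partial_t\phi=\frac\beta4\mathbb E\Big\langle p_{11}-qp_{12}-1+q^2+\sigma\sqrt{s_1/t}\,(1-q)\frac{y^TGx^1}M\Big\rangle.$$

Observe that

$$p_{11}-qp_{12}-1+q^2=(p_{11}-p_{12})-(1-q)+(1-q)(p_{12}-q).$$

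Integrating by parts in $g$ alone gives $\beta\,\mathbb E_g\langle1-q\rangle=\mathbb E_g\langle g^Tx\rangle/\sqrt{s_2}\le\bar w/d$. Since $\Delta_1$ and $\Delta_2$ do not depend on $g$,

$$\Big|\partial_t\phi-\tfrac12(\partial_{s_1}-\partial_{s_2})\phi\Big|\le\frac{C\eta\bar w}{d\sqrt t}.\tag{22}$$

The function $\phi$ is nearly symmetric in $s_1$ and $s_2$. To see this, condition on $y$ and rotate $\mathbb R^M$ so that $y^TGx=\|y\|g_1^Tx$, where $g_1^T$ is the first row of $G$. Replace $\|y\|/\sqrt M$ by $1$, and replace $g_1$ inside $V$ by an independent copy. These changes cost $O(\bar w^2/\sqrt M)$, so

$$\phi(t,s_1,s_2)=\phi(t,0,s_1+s_2)+O(\eta\bar w).$$

By the fundamental theorem of calculus, the average of $(\partial_{s_1}-\partial_{s_2})\phi$ over $[d^2,2d^2]^2$ is then $O(\eta\bar w/d^2)$.

Average (22) over this square and integrate in $t$. Removing the two linear fields at $t=0$ and $t=1$ costs $O(d\bar w)$. The total error is $O(\bar w(d+\eta/d^2))=O(\eta^{1/3}\bar w)$, uniformly in $\beta$. Let $\beta\to\infty$. ∎

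*Proof of Theorem 1.* Suppose the theorem fails for some $\varepsilon$. Then there is a sequence of triples $(m,n,S)$ whose $j$-th member violates one of the bounds with $\delta=\varepsilon\omega+j$. By (5) and (6), all four bounds hold with $\delta=C(\omega+1)$, so $\omega\to\infty$. Passing to a subsequence, assume that $\omega/\sqrt m\to c\in[0,\infty]$. In each case we show that the bounds hold with error $o(\omega)$, which is a contradiction.

*Case $c=0$.* Lemma 3 and (6) give $s_\pm=\sqrt m\pm\omega+o(\omega)$. This suffices because $u_\pm(t)\ge1\pm t$.

*Case $0<c<\infty$.* Here $w(S)=O(\sqrt m)$. Fix a large integer $L$ and put $N=L^3m$. The implied constants below do not depend on $L$. Let $U$ be an $N\times n$ standard Gaussian matrix divided by $\sqrt N$. By (5) and concentration, $\|Ux\|=1+O(L^{-3/2})$ uniformly on $S$, with probability tending to one. On this event put $S'=\{Ux/\|Ux\|:x\in S\}$.

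For $M\in\{m,Lm\}$, let $G'$ be an independent $M\times N$ standard Gaussian matrix. Then $G'U=(G'G'^T/N)^{1/2}G$, where $G$ is an $M\times n$ standard Gaussian matrix. With probability tending to one, the singular values of $G'/\sqrt N$ are $1+O(1/L)$ and $\max_S\|Gx\|=O(\sqrt{Lm})$. The extrema of $\|G'x\|$ on $S'$ and of $\|Gx\|$ on $S$ then differ by $O(\sqrt{m/L})$.

These extrema have variance at most one, conditionally on $U$ in the case of $S'$. For large $m$ we can therefore fix $U$ such that

$$s_\pm(M,S')=s_\pm(M,S)+O(\sqrt{m/L})\qquad\text{for }M\in\{m,Lm\}.$$

In particular, $w(S')\le s_+(m,S')=O(\sqrt m)$. Applying Lemma 3 to both sets with $M=Lm$ gives

$$\omega(S')=\omega(S)+O(L^{-1/6}\sqrt m).$$

Proposition 1 applies to $S'\subset\mathbb R^N$ along subsequences. Letting $L\to\infty$ transfers its conclusion to $S$.

*Case $c=\infty$.* We have $0\le s_-\le\sqrt m=o(\omega)$ and $s_+\ge w\ge\omega$, which settles three of the bounds. For the fourth, add rows until there are $\lceil\omega^2/L^2\rceil$ of them. This only increases $s_+$, so the previous case gives $s_+\le(u_+(L)/L+o(1))\omega$. Letting $L\to\infty$ yields $s_+\le(\sqrt2+o(1))\omega$. This suffices because $\sqrt2\omega\le\sqrt m\,u_+(\omega/\sqrt m)$. ∎

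Gaussian concentration turns (7) into an escape theorem.

**Corollary 2.** *In the setting of Theorem 1, for every $t\ge0$,*

$$\mathbb P\Big(\min_{x\in S}\|Gx\|\le\sqrt m-(1+\varepsilon)\omega(S)-C_\varepsilon-t\Big)\le\exp(-t^2/2).$$

For large orthonormal systems, $w/\omega\to\sqrt2$. On any family with $\omega\to\infty$ and this limiting ratio, Corollary 2 certifies a given lower distortion with asymptotically half as many rows as (5).

## 4 Asymmetric Kronecker scenario

### 4.1 Transforming Kronecker–Gaussians into a single Gaussian

The comparison in [1] decouples the $l$ summands of (2) one at a time. We merge them first.

Assume that $\Gamma$ is invertible; otherwise restrict every $F_i$ to the range of $\Gamma$. Put $G=[G_1,\dots,G_l]$ and

$$W(X)=\begin{bmatrix}XF_1\\ \vdots\\ XF_l\end{bmatrix}\Gamma^{-1}\in\mathrm{St}(ln,k_1).$$

Then $\xi(X)=\|GW(X)\Gamma\|_*$, where $\|\cdot\|_*$ is the nuclear norm. With $\hat G$ a standard Gaussian $ln\times k_1$ matrix, define

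$$\omega_F(\mathcal X)=\mathbb E\max_{X\in\mathcal X}Z_\Gamma(W(X)),\qquad w_F(\mathcal X)=\mathbb E\max_{X\in\mathcal X}\operatorname{tr}\big(\hat G^TW(X)\Gamma\big).$$

If $k_1=1$, then $W(\mathcal X)$ is a set of unit vectors. All four bounds of Theorem 1 then apply to $\xi/\Gamma$, for any $k_2$ and $l$.

### 4.2 Determining the random dual

**Theorem 3.** *Fix $k_1,k_2,l$ and $F_1,\dots,F_l$ with $\Gamma$ invertible, and let $m/n\to\alpha\in(0,\infty)$. Uniformly over compact $\mathcal X\subset\mathrm{St}(n,k_2)$,*

$$\mathbb E\min_{\mathcal X}\xi\ge\sqrt m\operatorname{tr}\Gamma-\omega_F(\mathcal X)-o(\sqrt n),\tag{23}$$

$$\mathbb E\max_{\mathcal X}\xi\ge\sqrt m\operatorname{tr}\Gamma+\omega_F(\mathcal X)-o(\sqrt n).\tag{24}$$

*Moreover, in every dimension,*

$$\tilde\omega_F(\mathcal X)\le\omega_F(\mathcal X)\le w_F(\mathcal X).\tag{25}$$

We prove (24) and (25) here, and (23) in Section 4.3.

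*Proof of (24).* This is the comparison of [1], applied after merging. Put $R=(Y^1)^TY^2$ and $Q=Q_{12}$. The covariance of $\operatorname{tr}(Y^TGW\Gamma)$ is

$$\big\langle\Gamma^{1/2}Q\Gamma^{1/2},\Gamma^{1/2}R\Gamma^{1/2}\big\rangle_F\le\tfrac12\|\Gamma^{1/2}Q\Gamma^{1/2}\|_F^2+\tfrac12\|\Gamma^{1/2}R\Gamma^{1/2}\|_F^2,$$

with equality on the diagonal. Slepian's lemma gives $\mathbb E\max\xi\ge\omega_F+\mathbb E\max_YZ_\Gamma(Y)$. The last term is $(1+o(1))\sqrt m\operatorname{tr}\Gamma$, because the top $k_1$ eigenvalues of an $m\times m$ GOE matrix are $(2+o(1))\sqrt m$. ∎

*Proof of (25).* Let $O=(X^1)^TX^2$, so that $\Gamma Q\Gamma=\sum_iF_i^TOF_i$. Put $L_i=(F_iF_i^T)^{1/2}$ and $M_i=(F_i^TF_i)^{1/2}$. Singular value decompositions of the $F_i$ and the Cauchy–Schwarz inequality give

$$\operatorname{tr}(Q^T\Gamma Q\Gamma)=\sum_i\operatorname{tr}(Q^TF_i^TOF_i)\le\Big(\sum_i\operatorname{tr}(O^TL_iOL_i)\Big)^{1/2}\Big(\sum_i\operatorname{tr}(Q^TM_iQM_i)\Big)^{1/2}.$$

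The map $A\mapsto\operatorname{tr}(Q^TA^{1/2}QA^{1/2})$ is concave on positive semidefinite matrices [25] and homogeneous, hence superadditive. Since $\sum_iM_i^2=\Gamma^2$, the last sum is at most $\operatorname{tr}(Q^T\Gamma Q\Gamma)$. Therefore

$$\operatorname{tr}(Q^T\Gamma Q\Gamma)\le\sum_i\operatorname{tr}(O^TL_iOL_i),$$

with equality at $O=I$. The two sides are twice the covariances of the processes defining $\omega_F$ and $\tilde\omega_F$. Slepian's lemma gives $\tilde\omega_F\le\omega_F$.

The second inequality is the comparison for positive coefficients used in [2, 7]. The increment variance of the linear process exceeds that of $Z_\Gamma$ by $\|\Gamma^{1/2}(I-Q)\Gamma^{1/2}\|_F^2$, so Sudakov–Fernique applies. ∎

**Example.** Take $k_1=1$, $k_2=l=2$, $F_1=(\eta,0)^T$ and $F_2=(0,\sqrt{1-\eta^2})^T$, with $\eta>0$ small. Let $\mathcal X=\{[x,x_0]:x\in S\}$, where $x_0$ is a fixed unit vector orthogonal to $S$. Then $\Gamma=1$ and $\tilde\omega_F=\eta\,\omega(S)$.

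For two points of $S$ with inner product $q$, the merged overlap is $Q=1-\eta^2(1-q)$. Thus $1-Q^2\ge2\eta^2(1-\eta^2)(1-q)$, and Sudakov–Fernique gives $\omega_F\ge\eta\sqrt{1-\eta^2}\,w(S)$.

For small $\kappa=\kappa(\eta)>0$, random selection provides a set $S$ of $\lfloor\exp(\kappa n)\rfloor$ unit vectors with pairwise $|q|\le\eta$. For this set,

$$\omega(S)\le\sqrt{\kappa n},\qquad w(S)\ge(1-o(1))\sqrt{2(1-\eta)\kappa n}.$$

Both $\omega_F$ and $\tilde\omega_F$ have order $\sqrt n$, and

$$\liminf_n\frac{\omega_F}{\tilde\omega_F}\ge\sqrt{2(1-\eta)(1-\eta^2)}.$$

So (24) improves (3) at leading order. Moreover, the upper bound in (7) gives

$$\mathbb E\min_{\mathcal X}\xi\le\sqrt m-\omega_F+O(\omega_F^2/\sqrt m)+o(\sqrt n).$$

For large $\alpha$, this shows that (23) is false with $\tilde\omega_F$ in place of $\omega_F$.

### 4.3 Handling the lower edge

*Proof of (23).* It suffices to treat an arbitrary sequence of sets. By passing to a net, assume that $\mathcal W=W(\mathcal X)$ is finite with $\log|\mathcal W|=O(m)$. Fix $\Theta\succ0$ and $B\succeq0$, and put

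$$\kappa=\tfrac12\operatorname{tr}(2B-B\Theta^{-1}B).$$

In the manner of Lindeberg, we exchange one unit of GOE variance for one row of $G$ at a time. For $0\le r<m$ and $t\in[0,1]$, let $\phi_{r,t}$ be the perturbed value of $\mathbb E\log\mathcal Z$ for the Hamiltonian

$$-\frac12\sum_{i\le r}g_i^TW\Theta W^Tg_i-\frac t2\,g_{r+1}^TW\Theta W^Tg_{r+1}+\sqrt{m-r-t}\,Z_B(W).$$

This has the form (9). Take $G_0=g_{r+1}^T$. Then

$$\partial_t\phi_{r,t}=-\tfrac12\mathbb E\langle\operatorname{tr}\Theta P_{11}\rangle-\tfrac14\big(\operatorname{tr}B^2-\mathbb E\langle\operatorname{tr}(BQ_{12}BQ_{12}^T)\rangle\big).\tag{26}$$

Tilting a measure by $\exp(-\frac t2\operatorname{tr}\Theta P_{11})$ can only decrease the mean of $(\operatorname{tr}\Theta P_{11})^2$. Without this tilt, the Gibbs measure is independent of $g_{r+1}$. Hence $\mathbb E\langle\|P_{11}\|^2\rangle$ and $|\partial_t\phi_{r,t}|$ are uniformly bounded.

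We claim that

$$\limsup_m\ \max_r\ \mathbb E_v(\phi_{r,1}-\phi_{r,0})\le-\kappa.\tag{27}$$

Suppose that the averaged increment is at least $-\kappa+2\varepsilon$ along a sequence $r=r(m)$. Let $\mathrm{err}_t(v)$ be the error of Lemma 1 at time $t$, increased by

$$\sum_j2^{-j}\big|\mathbb E\langle\psi_j(Q_{12})\rangle_t-\mathbb E\langle\psi_j(Q_{12})\rangle_0\big|.$$

Parts 2 and 3 of Lemma 1 give $\mathbb E_v\int_0^1\mathrm{err}_t\,dt\to0$. Since the increments are bounded, we can choose $v=v(m)$ for which the increment is at least $-\kappa+\varepsilon$ and $\int_0^1\mathrm{err}_t\,dt\to0$. Along a subsequence, $\mathrm{err}_t\to0$ for almost every $t$, and every $\mathbb E\langle\psi_j(Q_{12})\rangle_0$ converges.

For such $t$, Theorem 2 shows that $Q_{12}$ is symmetric in every limit array. Its law is therefore determined by the numbers $\mathbb E\psi_j(Q_{12})$, which do not depend on $t$ or on the limit array. So all these arrays share the same $\zeta$, $\Lambda$ and $D$.

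Put $J_t=I+tD\Theta$. By (26), (13), and Lemma 2 applied with $t\Theta$,

$$\partial_t\phi_{r,t}\to-\frac12\int_0^1\operatorname{tr}\big[(J_t^{-T}\Theta J_t^{-1}+BDB)\Lambda'\big]\,da\qquad\text{for almost every }t.$$

Now $J_t^{-T}\Theta J_t^{-1}=\Theta J_t^{-2}=\partial_t(t\Theta J_t^{-1})$. By dominated convergence,

$$\phi_{r,1}-\phi_{r,0}\to-\frac12\int_0^1\operatorname{tr}\Big[\big((\Theta^{-1}+D)^{-1}+BDB\big)\Lambda'\Big]\,da.$$

For $T\succ0$, expanding $(T^{-1}-B)T(T^{-1}-B)\succeq0$ gives $T^{-1}\succeq2B-BTB$. With $T=\Theta^{-1}+D$ this reads

$$(\Theta^{-1}+D)^{-1}+BDB\succeq2B-B\Theta^{-1}B.$$

Since $\Lambda'\succeq0$ and $\int_0^1\Lambda'=I$, the limiting increment is at most $-\kappa$. This contradiction proves (27).

Sum (27) over $r$ and remove the perturbation. We obtain

$$-\tfrac12\mathbb E\min_{\mathcal W}\operatorname{tr}(\Theta W^TG^TGW)\le\log|\mathcal W|+\sqrt m\,\mathbb E\max_{\mathcal W}Z_B-\kappa m+o(m).$$

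Replace $(\Theta,B)$ by $(\beta\Theta,\beta\Gamma)$, divide by $\beta m$, and let $\beta\to\infty$ after $m\to\infty$. With $P(W)=W^TG^TGW/m$, this gives for every fixed $\Theta\succ0$

$$\mathbb E\min_{\mathcal W}\operatorname{tr}(\Theta P(W))+\operatorname{tr}(\Gamma\Theta^{-1}\Gamma)\ge2\operatorname{tr}\Gamma-\frac{2\omega_F}{\sqrt m}-o(1).\tag{28}$$

Finally,

$$\frac{2\|GW\Gamma\|_*}{\sqrt m}=2\operatorname{tr}(\Gamma P\Gamma)^{1/2}=\inf_{\Theta\succ0}\big[\operatorname{tr}(\Theta P)+\operatorname{tr}(\Gamma\Theta^{-1}\Gamma)\big].$$

With probability tending to one, all the matrices $P(W)$ lie in a fixed compact set. The infimum is continuous in $P$, so on this set finitely many $\Theta$ approximate it uniformly to any given accuracy. For each of them, $\min_{\mathcal W}\operatorname{tr}(\Theta P(W))$ has variance $O(1/m)$ by the Poincaré inequality. Hence (28) and $\xi\ge0$ give (23). ∎

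## 5 Conclusion

In the scalar scenario, the decoupled dual $\sqrt m+\omega$ is the best leading-order lower bound for the restricted largest singular value in terms of $\omega$ and $m$. Up to lower-order terms, the true value can be as large as $\sqrt m\,u_+(\omega/\sqrt m)$ and no larger. Reversing the sign of $\omega$ gives a lower bound for the restricted smallest singular value that sharpens Gordon's. For fixed matrix coefficients and proportional dimensions, both lower bounds persist once the Gaussian summands are merged before decoupling.

Two questions remain open here. Our use of ultrametricity gives no explicit value for $C_\varepsilon$. We also have no analogue of the sharp upper bounds when $k_1\ge2$.
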